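# What the quantile transform costs: Le Cam equivalence for the ranks of a sample with a smooth copula density

Claude

*Autonomous unpublished manuscript*

**Abstract**

Rank-based copula methods, such as the quantile-copula conditional density estimator, discard the marginal order statistics. We determine what this costs when the copula density on $[0,1]^d$ is bounded away from zero and ranges over a Hölder ball of order $s>1$. On a uniform neighbourhood of radius $\gamma$, and for every sample size, the ranks are within Le Cam distance $O(\gamma^\kappa)$, for any $\kappa<1-1/s$, of an i.i.d. sample with the same copula and suitably chosen margins. For $s<1$, no choice of margins achieves this. It follows that, for $s>1$ and any bounded loss, rank procedures asymptotically match the worst-case risk of any procedure over an arbitrarily small smooth neighbourhood of the margins. For $s>d^2/4$, hence for all $s>1$ in the bivariate case, we obtain a white noise approximation of the ranks. Finally, under a Fisher information condition which allows unbounded densities, the rank likelihood is locally asymptotically normal with the semiparametric efficient information.

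**Key Words:** Copulas, Ranks, Quantile transform, Le Cam distance, Asymptotic sufficiency, White noise, Rank likelihood.

## 1 Introduction

Let $X_1,\dots,X_n$ be i.i.d. vectors of $\mathbb R^d$, $d\ge2$, with unknown continuous margins $F_1,\dots,F_d$ and copula density $c$. What is lost about $c$ when the data are replaced by their ranks?

The question underlies the quantile-copula approach to prediction of Faugeras [6, 7]. There, a conditional density is factorized as $g(y)c(F(x),G(y))$, and $c$ is estimated by smoothing the normalized ranks. The main technical step of [7] compares this estimator with the one computed from the unobservable pseudo-data $U_i=(F_j(X_{ij}))_{j\le d}$, and bounds the difference by the rate of estimation. Such a result concerns one estimator and one rate. Decision theory asks for a comparison of all procedures in all problems, that is, for a bound on a Le Cam distance.

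A toy model shows that the answer is not simply "nothing". Take
$$c_\theta(u)=1+\varepsilon\cos(2\pi Nu_1-2\pi u_2+\theta).\tag{1}$$
Away from the edges of the cube, a change of the phase $\theta$ is a translation of the first margin, which the ranks cannot see. When $N\varepsilon$ is large, they miss most of what the pseudo-data say about $\theta$. In fact, the ranks are locally equivalent to the pseudo-data only at independence (corollary 4.1).

We show that something else can be rebuilt from the ranks: an i.i.d. sample of full size, with copula $c$ and slightly distorted margins. For copula densities bounded below and in a Hölder ball of order $s$, we prove the following.

- If $s>1$, this reconstruction holds in total variation, with a local error bound free of $n$ (theorem 2.1). Over the whole ball, the raw data are therefore asymptotically of no more use than the ranks, once the risk is maximized over an arbitrarily small $C^2$ neighbourhood of the margins (corollary 2.1).
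- If $s<1$, the reconstruction is impossible, however the margins are chosen (proposition 5.1).
- If $s>d^2/4$, the ranks are asymptotically equivalent to a white noise model on every shrinking neighbourhood, and to a labelled mixture of such models on the whole ball. On small enough neighbourhoods, they are equivalent to the Gaussian limit of the empirical copula (theorem 3.1).

For perturbations of order $n^{-1/2}$, a weaker condition suffices, which covers the Gaussian, Student and Clayton copulas. The rank likelihood is then locally asymptotically normal (LAN), and its information is the semiparametric one (theorem 4.1).

The closest earlier work is parametric. Hoff, Niu and Wellner [10] reduce LAN of the rank likelihood to the existence of a rank-measurable approximation of a local log-likelihood, and construct one for Gaussian copulas. Efficient rank estimators in those models are given in [11, 16]. The efficient sieve estimator of [5] applies to general parametric copulas, but is not a function of the ranks. See [3] for transformation models and [8] for the general link between invariance and efficiency. For i.i.d. observations of a density, asymptotic equivalence with white noise is due to Nussbaum [12], see also [4, 13]. We know of no earlier equivalence theorem for the ranks over an infinite-dimensional class of copulas.

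Section 2 constructs the margins and proves the main theorem. The Gaussian approximations and the rank likelihood are treated in sections 3 and 4. Section 5 returns to the model (1). The approximation results on which the proofs rest are established in the appendix, section 6.

## 2 The rank experiment and the aligned sample

### 2.1 Definition of the aligned margins

We write $\|\cdot\|_p$ for the $\mathbb L_p$ norm. The Hölder norm $|g|_s$ is the largest of the sup norms of the derivatives of order less than $s$, and of the $(s-\lceil s\rceil+1)$-Hölder constants of those of order $\lceil s\rceil-1$. Integration over all coordinates but the $j$th is written $du_{-j}$. The letter $K$ stands for constants which depend only on $d$, $L$ and the fixed exponents.

**Assumption A.** The parameter set is
$$\Sigma=\{c\text{ copula density on }[0,1]^d:\ |c|_s\le L,\ c\ge1/L\},$$
with $s>1$ and $L>1$.

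Set $\Sigma(c_0,\gamma)=\{c\in\Sigma:\|c-c_0\|_\infty\le\gamma\}$. Let $R_i\in\{1,\dots,n\}^d$ be the vector of coordinatewise ranks of $X_i$, and $R=(R_1,\dots,R_n)$. The law $P^R_c$ of $R$ does not depend on the margins. The rank experiment over $\Theta\subset\Sigma$ is $\mathcal R_n(\Theta)=(P_c^R)_{c\in\Theta}$.

The deficiency of an experiment $(P_c)$ with respect to $(Q_c)$ is $\inf_M\sup_c\mathrm{TV}(MP_c,Q_c)$, where $M$ ranges over Markov kernels and $\mathrm{TV}(P,Q)=\sup_B|P(B)-Q(B)|$. The Le Cam distance $\Delta$ is the larger of the two deficiencies. Two sequences of experiments are asymptotically equivalent if $\Delta\to0$.

Let $\Phi=(\Phi_1,\dots,\Phi_d)$ consist of absolutely continuous increasing bijections of $[0,1]$, acting coordinatewise. The density with copula density $c$ and marginal c.d.f.s $\Phi_j$ is
$$c^\Phi(x)=c(\Phi(x))\prod_j\Phi_j'(x_j).$$

Given a reference $c_0$, we fit to $c$ the misspecified model with copula $c_0$ and free margins, in the Kullback-Leibler sense. The idea is akin to the least favourable curves of profile likelihood [17].

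**Lemma 2.1.** *Under assumption A, there is $\gamma_0\in(0,1)$ with the following property. For $c,c_0\in\Sigma$ with $\|c-c_0\|_\infty\le\gamma\le\gamma_0$, there exists $\Psi$ such that $\xi=\ln(c/c_0^\Psi)$ satisfies*
$$\int\partial_j\xi(u)\,c(u)\,du_{-j}=0\quad\text{for all }j\text{ and }u_j,\tag{2}$$
*and*
$$\|\Psi_j-\mathrm{id}\|_{C^2}+\|\xi\|_\infty\le K\gamma,\qquad|\Psi_j|_{s+1}+|\xi|_s\le K.\tag{3}$$
*If $c_0\equiv1$, one can take $\Psi=\mathrm{id}$.*

*Proof.* Minimizing $\mathrm{KL}(c\,\|\,c_0^\Psi)$ amounts to maximizing
$$J(\Psi)=\int c\,\ln c_0(\Psi)+\sum_j\int_0^1\ln\Psi_j' .$$
We do so under the constraints $1/2\le\Psi_j'\le2$. The constraint set is convex, and compact for uniform convergence. Along a uniformly convergent sequence the derivatives converge weakly in $\mathbb L_2$, so $J$ is upper semicontinuous by concavity of the logarithm. Let $\Psi$ be a maximizer and $q=c_0^\Psi$. If $c_0\equiv1$, Jensen's inequality gives $\Psi=\mathrm{id}$. In general, $\mathrm{KL}(c\|q)\le\mathrm{KL}(c\|c_0)\le L\gamma^2$, so that $\|c-q\|_1\le K\gamma$ by Pinsker's inequality.

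Set $\ell_j=\partial_j\ln c_0$ and
$$b_j(u_j)=\int c(u)\ell_j(\Psi(u))\,du_{-j},\qquad B_j(t)=\int_0^tb_j .$$
The margins of $c_0$ are uniform, so $\int\partial_jc_0\,dx_{-j}=0$. By a change of variables, $\int q\,\ell_j(\Psi)\,du_{-j}=0$. Hence
$$b_j=\int(c-q)\,\ell_j(\Psi)\,du_{-j}\quad\text{a.e.},\tag{4}$$
and $\|B_j\|_\infty\le K\gamma\le1/4$ if $\gamma_0$ is small.

There is thus a constant $\lambda_j$, with $|\lambda_j-1|\le\|B_j\|_\infty$, such that $\tilde\Psi_j'=1/(\lambda_j+B_j)$ integrates to one. The resulting $\tilde\Psi_j$ satisfies the constraints. Integrating by parts, the derivative of $J$ in the direction $\tilde\Psi_j-\Psi_j$ equals
$$\int_0^1(\tilde\Psi_j'-\Psi_j')\Big(\frac1{\Psi_j'}-B_j-\lambda_j\Big)=\int_0^1\frac{(\tilde\Psi_j'-\Psi_j')^2}{\Psi_j'\tilde\Psi_j'} .$$
It cannot be positive. Therefore
$$1/\Psi_j'=\lambda_j+B_j,\qquad\Psi_j''=-b_j\,(\Psi_j')^2 .\tag{5}$$

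Now $\int c\,\partial_j\ln c\,du_{-j}=0$, and $\int c\,\partial_j\ln q\,du_{-j}=\Psi_j'b_j+\Psi_j''/\Psi_j'=0$. This is (2).

From (5), $\|\Psi_j'-1\|_\infty\le K\gamma$, whence $\|c-q\|_\infty\le K\gamma$. Then (4) and (5) give $\|\Psi_j''\|_\infty\le K\gamma$. Lastly, a bound on $\Psi$ in the Hölder norm of order $r\ge1$ bounds $b_j$ at order $\min(r,s-1)$, hence $\Psi$ at order $\min(r,s-1)+2$. Iterating gives the second part of (3). □

**Definition 2.1.** *Fix such a $\Psi$ for each pair $(c,c_0)$, and put $\Phi=\Psi^{-1}$. The density of $c$ aligned on $c_0$ is $f_{c,c_0}=c^\Phi$. It is the density of $\Psi(U)$ when $U\sim c$.*

By (3),
$$\|\Phi_j-\mathrm{id}\|_{C^2}+\|f_{c,c_0}-c_0\|_\infty\le K\gamma,\qquad|f_{c,c_0}|_s\le K,\qquad f_{c,c_0}\ge1/K.\tag{6}$$

### 2.2 Approximate sufficiency of the ranks

Let $\mathcal S_n(c_0,\gamma)$ be the experiment of $n$ i.i.d. observations from $f_{c,c_0}$, with $c\in\Sigma(c_0,\gamma)$.

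**Theorem 2.1.** *Let assumption A hold and $0<\kappa<1-1/s$. Then, for all $c_0\in\Sigma$, $\gamma\le\gamma_0$ and $n\ge1$,*
$$\Delta\big(\mathcal R_n(\Sigma(c_0,\gamma)),\ \mathcal S_n(c_0,\gamma)\big)\le K\gamma^\kappa .$$

*Proof.* The ranks of a sample from $f=f_{c,c_0}$ have law $P_c^R$, so one deficiency is zero. For the other, let $M_{c_0}$ be the kernel which, given $R=r$, draws an $n$-sample from $c_0$ conditioned on having ranks $r$. It does not depend on $c$.

Write the sample from $f$ as $X_i=\Psi(U_i)$, with $U_i$ i.i.d. from $c$, and call its law $P$. Since $(f/c_0)\circ\Psi=e^\xi$, we have the decomposition
$$\prod_i\frac{c_0(X_i)}{f(X_i)}=\exp\Big(-\sum_i\xi(R_i/n)\Big)\,e^{D},\qquad D=\sum_i\{\xi(R_i/n)-\xi(U_i)\}.$$
The first factor is a function of $R$ and cancels upon conditioning. Hence $M_{c_0}P_c^R$ has density $e^D/E[e^D|R]$ with respect to $P$. By Jensen's inequality,
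$$\mathrm{KL}(P\,\|\,M_{c_0}P_c^R)=E\ln E[e^D|R]-ED\le\ln Ee^D-ED\le E\big[D^2e^{|D|}\big].$$

Choose $\beta\in(0,1)$ with $1-(1+\beta)/s\ge\kappa$. By (3) and the interpolation inequality (11), $|\xi|_{1+\beta}\le K\gamma^\kappa$. Thanks to (2), proposition 6.2 applies and gives
$$P(|D|>K\gamma^\kappa x)\le Ke^{-x},\qquad x\ge1.$$
For $\gamma$ below a fixed constant, the divergence is therefore at most $K\gamma^{2\kappa}$, and Pinsker's inequality concludes. For larger $\gamma$, the claim follows from $\Delta\le1$. □

To cover the whole of $\Sigma$, which is compact for the sup norm, take a finite $\gamma/2$-net $(c_m)$ in $\Sigma$. Let $p_m(c)$ be the probability weights proportional to $(\gamma-\|c-c_m\|_\infty)_+$. In the experiment $\mathcal S_n^\gamma$, indexed by $c\in\Sigma$, a label $m$ is drawn with probability $p_m(c)$. One observes $m$ and an $n$-sample from $f_{c,c_m}$.

**Corollary 2.1.** *Let assumption A hold.*

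*(i) There is a sequence $\bar\gamma_n\to0$ such that $\Delta(\mathcal R_n(\Sigma),\mathcal S_n^{\bar\gamma_n})\to0$.*

*(ii) For each $\epsilon>0$ there is $n_0$ such that the following holds for $n\ge n_0$. To every decision rule $\tau$ based on the raw sample corresponds a randomized rule $\tau^R$, based on the ranks, such that for every loss $w(c,\cdot)$ with values in $[0,1]$ and every $c\in\Sigma$,*
$$E_c\,w(c,\tau^R)\le\sup_{\Phi:\ \max_j\|\Phi_j-\mathrm{id}\|_{C^2}\le\epsilon}E_{c^\Phi}\,w(c,\tau)+\epsilon .$$

*Proof.* Let $\hat c\in\Sigma$ minimize the sup distance between its c.d.f. and the empirical copula. The latter is a function of $R$, and is consistent uniformly in $c$. The map from $c$ to its c.d.f. is continuous and injective on the compact set $\Sigma$, so its inverse is uniformly continuous. Hence $\|\hat c-c\|_\infty\to0$ in probability, uniformly on $\Sigma$. For fixed $\gamma$, it follows that
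$$\sup_cE_c\sum_m|p_m(\hat c)-p_m(c)|\to0.$$

Given $R$, draw $m$ with probability $p_m(\hat c)$ and apply $M_{c_m}$. Up to $o(1)$ in total variation, $m$ is drawn from $p_m(c)$, independently of $R$. By the proof of theorem 2.1, the output is within $K\gamma^\kappa+o(1)$ of the observation in $\mathcal S_n^\gamma$. The reverse deficiency is zero. Letting $\gamma$ decrease slowly gives (i).

For (ii), fix $\gamma$ small, apply $\tau$ to the simulated sample, and use (6). □

Part (ii) is a conclusion of Hunt-Stein type for the group of marginal transformations. After a known change of scale, it holds around any continuous, strictly increasing margins. It covers, for instance, bounded losses for the modes and level sets of $c(u_1,\cdot)$, which are the predictors of [7] on the copula scale.

### 2.3 A remark on the implementation of the kernel

For $c_0\equiv1$, the kernel $M_{c_0}$ draws $d$ independent sets of uniform order statistics and arranges them according to the ranks. This is the randomization of Bell and Doksum [1]. In general, given all the others, a coordinate $x_{ij}$ has density proportional to $c_0(x_i)$ between its two neighbours in column $j$. These are the updates of a Gibbs sampler, like the one Hoff [9] uses for Gaussian copulas. We do not study its mixing time.

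## 3 Approximation by Gaussian experiments

### 3.1 The directions seen by the ranks

The geometry only requires the following condition.

**Assumption B.** The copula density $c_0$ is positive and continuously differentiable on $(0,1)^d$. For some constant $I$, all $j$ and all $u_j\in(0,1)$,
$$\int(\partial_j\ln c_0)^2\,c_0\,du_{-j}\le\frac{I}{u_j^2(1-u_j)^2}.$$

Every $c_0\in\Sigma$ satisfies it. So do the Clayton copulas with positive parameter and the nondegenerate Student copulas, for which $u_j(1-u_j)\partial_j\ln c_0$ is bounded. For a nondegenerate Gaussian copula, let $z_j$ be the normal score of $u_j$ and $\phi$ the normal density. Given $u_j$, the variable $\phi(z_j)\partial_j\ln c_0$ is centered with constant variance, and $u_j(1-u_j)/\phi(z_j)$ is bounded, so the assumption holds again.

Let $C_0$ be the c.d.f. of $c_0$. Under assumption B, the map $u_j\mapsto\sqrt{c_0(u_j,\cdot)}$ is locally Lipschitz into $\mathbb L_2$. Hence $\partial_jC_0$ exists and is continuous on $\{0<u_j<1\}$.

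We work in $\mathbb L_2(c_0)$, with norm $\|\cdot\|$ and inner product $\langle\cdot,\cdot\rangle$. For $u\in(0,1)^d$, and for $a$ in the Sobolev space $H_0^1(0,1)$, set
$$e_u(x)=\mathbb I_{x\le u}-C_0(u)-\sum_j\partial_jC_0(u)\,(\mathbb I_{x_j\le u_j}-u_j),$$
$$A_ja(x)=a'(x_j)+a(x_j)\,\partial_j\ln c_0(x).$$
The $e_u$ are the influence functions of the empirical copula. The $A_j$ are the score operators of the margins, see [2, section 4.7]. They are bounded on $H_0^1$ by Hardy's inequality.

Let $H$ be the closed span of the $e_u$, and $\Pi$ the orthogonal projection on $H$. Let $T$ be the closed span of the $A_ja$. It is unchanged if $a$ is restricted to $C_c^\infty(0,1)$.

**Lemma 3.1.** *Under assumption B, the space of centered elements of $\mathbb L_2(c_0)$ is the orthogonal sum $H\oplus T$.*

*Proof.* We have $c_0A_ja=\partial_j(ac_0)$. For $a\in C_c^\infty$, and then by continuity for $a\in H_0^1$,
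$$\int_{[0,u]}(A_ja)\,c_0=a(u_j)\,\partial_jC_0(u),\tag{7}$$
the right side being zero if $u_j=1$. Thus $A_ja$ is centered. The $j$th marginal distribution function of $(A_ja)c_0$ is $a$, and the others vanish. Hence $A_ja\perp e_u$.

Conversely, let $g$ be centered and orthogonal to all the $e_u$. The functions $a_j(t)=\int_{x_j\le t}g\,c_0$ belong to $H_0^1$, and orthogonality reads
$$\int_{[0,u]}g\,c_0=\sum_ja_j(u_j)\partial_jC_0(u).$$
By (7), $g=\sum_jA_ja_j$. □

### 3.2 Asymptotic equivalence

Let $W$ be a standard white noise on $[0,1]^d$. Let $\mathbb G_0$ be the centered Gaussian process with covariance $\langle e_u,e_v\rangle$, which is the limit of the empirical copula process under $c_0$.

**Theorem 3.1.** *Let assumption A hold with $s>d^2/4$. Let $c_0\in\Sigma$ and $\gamma_n\to0$.*

*(i) $\mathcal R_n(\Sigma(c_0,\gamma_n))$ is asymptotically equivalent to the observation of*
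$$dY=2\sqrt{n\,f_{c,c_0}}\,dx+dW.\tag{8}$$

*(ii) $\mathcal R_n(\Sigma)$ is asymptotically equivalent to the observation of the label $m$ of $\mathcal S_n^{\bar\gamma_n}$, together with (8) for $c_0=c_m$.*

*(iii) If $\sqrt n\,\gamma_n^{2-1/s}\to0$, then $\mathcal R_n(\Sigma(c_0,\gamma_n))$ is asymptotically equivalent to the observation of*
$$C(u)+n^{-1/2}\,\mathbb G_0(u),\qquad u\in(0,1)^d,$$
*where $C$ is the c.d.f. of $c$.*

If also $s>1+d/2$, part (iii) allows radii larger than the uniform estimation rate $(\ln n/n)^{s/(2s+d)}$. The restriction $s>d^2/4$ enters only through proposition 6.3, which concerns i.i.d. samples. We do not claim that it is sharp for $d\ge3$.

*Proof.* Parts (i) and (ii) follow from theorem 2.1, corollary 2.1, the bounds (6) and proposition 6.3.

For (iii), write $f=f_{c,c_0}$, $g_c=f/c_0-1$ and $\gamma=\gamma_n$. We use twice the fact that a change of drift which is uniformly $o(1)$ in norm gives an asymptotically equivalent Gaussian experiment.

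First, $2(\sqrt f-\sqrt{c_0})=g_c\sqrt{c_0}+O(\gamma^2)$. So (8) may be replaced by the isonormal process on $\mathbb L_2(c_0)$ with drift $\sqrt n\,g_c$. For $a\in C_c^\infty$, integration by parts and (2) give
$$\langle g_c,A_ja\rangle=-\int a\,f\,\partial_j\ln(f/c_0)=-E_c\Big[\frac{a(\Psi_j(U_{1j}))}{\Psi_j'(U_{1j})}\,\partial_j\xi(U_1)\Big]=0.$$
By lemma 3.1, $g_c\in H$. The restriction of the process to $H$ is therefore sufficient.

Second, put $a_j=\Phi_j-\mathrm{id}$. A Taylor expansion of $f=c^\Phi$, with (6), yields
$$f-c=\sum_j\partial_j(a_jc)+O(\gamma^{\min(s,2)})=c_0\sum_jA_ja_j+O(\gamma^{2-1/s}).$$
Here we used $\|\nabla(c-c_0)\|_\infty\le K\gamma^{1-1/s}$ and $\min(s,2)\ge2-1/s$. Dividing by $c_0$ and projecting on $H$,
$$\|g_c-\Pi(c/c_0-1)\|\le K\gamma^{2-1/s}.$$
The drift may thus be replaced by $\sqrt n\,\Pi(c/c_0-1)$. The process on $H$ is determined by its values at the $e_u$. Since $c$ has uniform margins, these values are $\sqrt n\,(C-C_0)(u)+\mathbb G_0(u)$. □

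## 4 The rank likelihood

### 4.1 Local asymptotic normality

For a density $f$ on the cube, let $P_f^R$ be the law of the ranks of an $n$-sample from $f$. Write $\nu_n(g)=n^{-1/2}\sum_ig(U_i)$.

**Theorem 4.1.** *Let $c_0$ satisfy assumption B. Let $f_n$ be densities on $[0,1]^d$ such that $\sqrt n(\sqrt{f_n}-\sqrt{c_0})\to\frac12g\sqrt{c_0}$ in $\mathbb L_2$. Then, under $c_0$,*
$$\ln\frac{dP^R_{f_n}}{dP^R_{c_0}}(R)=\nu_n(\Pi g)-\tfrac12\|\Pi g\|^2+o_P(1).$$

*Proof.* The function $g$ is centered, and $g-\Pi g\in T$ by lemma 3.1. We treat the two components separately, then combine them by conditioning, in the manner of [10].

By (13), each $\nu_n(e_u)$ is a function of $R$ up to $o_P(1)$. Since $\nu_n$ is an isometry on centered functions, a diagonal argument provides rank statistics $S_n$ with $S_n=\nu_n(\Pi g)+o_P(1)$.

Next, let $a_j\in C_c^\infty(0,1)$ and let $\Phi_j^t$ be the flow of $a_j$. The operators
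$$V_t\varphi=\varphi(\Phi^t)\prod_j\big((\Phi_j^t)'\big)^{1/2}$$
form a strongly continuous unitary group on $\mathbb L_2([0,1]^d)$. Differentiating pointwise,
$$\sqrt{c_0^{\Phi^t}}-\sqrt{c_0}=\int_0^tV_r\Big(\tfrac12\sqrt{c_0}\sum_jA_ja_j\Big)dr .$$
So $t\mapsto c_0^{\Phi^t}$ is differentiable in quadratic mean at $0$, with score $\sum_jA_ja_j$. These scores are dense in $T$. A second diagonal argument gives densities $q_n$, all with copula density $c_0$, such that
$$\sqrt n(\sqrt{q_n}-\sqrt{c_0})\to\tfrac12(g-\Pi g)\sqrt{c_0}.$$

Let $\Lambda_n$ and $\Lambda_n'$ be the full-sample likelihood ratios of $f_n$ and $q_n$ against $c_0$. The rank likelihood ratio is $E[\Lambda_n|R]$, whereas $E[\Lambda_n'|R]=1$. By (14) and orthogonality,
$$\Lambda_n-N_n\Lambda_n'=o_P(1),\qquad N_n=\exp\big(S_n-\tfrac12\|\Pi g\|^2\big).\tag{9}$$
Both $\Lambda_n$ and $\Lambda_n'$ have mean one and converge in law to limits of mean one, so they are uniformly integrable. For fixed $t$, the convergence (9) therefore holds in $\mathbb L_1$ on the rank-measurable event $\{|S_n|\le t\}$. Conditioning on $R$, and using the tightness of $S_n$, gives $E[\Lambda_n|R]=N_n+o_P(1)$. Taking logarithms ends the proof. □

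If $f_n$ differs from $c_0$ only through its margins, the theorem forces $\Pi g=0$. So $T$ is the full nuisance tangent space.

Now take a parametric copula family which is differentiable in quadratic mean at $c_0$, with score $\dot\ell$. Its rank likelihood is LAN with information $E[(\Pi\dot\ell)(\Pi\dot\ell)^\top]$. By lemma 3.1, this is the efficient information of the model with unknown margins.

### 4.2 Comparison with the pseudo-data

The next corollary extends a phenomenon known for the bivariate Gaussian copula [11].

**Corollary 4.1.** *Let assumption A hold, with $|c_0|_s<L$ and $\min c_0>1/L$. Let $\gamma_n\to0$ and $\sqrt n\gamma_n\to\infty$. On $\Sigma(c_0,\gamma_n)$, the ranks are asymptotically equivalent to the pseudo-data $U_1,\dots,U_n$ if and only if $c_0\equiv1$.*

*Proof.* If $c_0\equiv1$, then $f_{c,c_0}=c$ and theorem 2.1 applies.

Otherwise, some $\partial_j\ln c_0$ is not a function of $u_j$ alone. Choose a smooth $\psi(u_{-j})$, of integral zero, such that $\int\psi\,\partial_j\ln c_0\,du_{-j}\not\equiv0$. Put $\varphi=\cos(2\pi u_j)\psi$. For large $n$, the density $c_0+\varphi/\sqrt n$ lies in $\Sigma(c_0,\gamma_n)$. Its score $g=\varphi/c_0$ is not orthogonal to all the $A_ja$, so $\|\Pi g\|<\|g\|$.

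Compare the laws of the observations under $c_0$ and $c_0+\varphi/\sqrt n$. Their total variation distance tends to $\mathrm{TV}(\mathcal N(0,1),\mathcal N(\sigma,1))$, with $\sigma=\|g\|$ for the pseudo-data and $\sigma=\|\Pi g\|$ for the ranks. Equivalence would force equal limits. □

## 5 An illustration on the oscillating copula

The family (1) shows that the threshold $s=1$ in theorem 2.1 is not an artefact of our choice of margins. To hide a change of phase, the first margin has to move with $\theta$. It cannot do so all around the circle and also return to its starting point.

**Proposition 5.1.** *Define $\Sigma$ with $0<s<1$ and $L>1$, and let $\gamma>0$. For all large $n$, the following holds. Whichever continuous margins are attached to each $c\in\Sigma(1,\gamma)$, the deficiency of the ranks with respect to the resulting i.i.d. experiment is at least $1/8$.*

*Proof.* Here $K$ denotes absolute constants. Fix $r\in(s,1)$, and set $\varepsilon=N^{-r}$ and $\eta=\sqrt{\varepsilon/N}$. We take the integer $N$ large, so that every $c_\theta$ lies in $\Sigma(1,\gamma)$, and then $n$ large.

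*The loop is short for the ranks.* Let $w=1/(N\varepsilon)$ and $0\le t\le1$. Set
$$\Phi_1(u)=u+\frac{t}{2\pi N}\min\Big(1,\frac uw,\frac{1-u}w\Big),$$
and $\Phi_j=\mathrm{id}$ for $j>1$. Then $c_\theta^\Phi=c_{\theta+t}$ for $w\le u_1\le1-w$, and elsewhere the two differ by at most $K\varepsilon t$. Their squared Hellinger distance is at most $K\varepsilon^2t^2w=K\eta^2t^2$. Hence
$$\mathrm{TV}(P^R_{c_\theta},P^R_{c_{\theta+t}})\le K\sqrt n\,\eta\,t.$$
We can thus choose $\theta_k=2\pi k/M$, $0\le k\le M$, with $M\asymp\sqrt n\eta$, so that consecutive rank laws are within $1/4$ in total variation.

*Consequence of a small deficiency.* Let $P_k$ be the law attached to $c_{\theta_k}$, and $F_k$, $G_k$ its first two margins. Note that $P_M=P_0$. Suppose the deficiency is less than $1/8$. Then $\mathrm{TV}(P_k^{\otimes n},P_{k+1}^{\otimes n})\le1/2$, so the Hellinger affinity of $P_k$ and $P_{k+1}$ is at least $2^{-1/n}$. Therefore
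$$\mathrm{TV}(P_k,P_{k+1})\le K/\sqrt n,\qquad\mathrm{TV}(P_k,P_0)\le K\eta.\tag{10}$$

*The phase cannot complete a turn.* Put $\omega_k=2\pi NF_k+\theta_k$. For every complex function $\varphi$ with $|\varphi|\le1$, (1) gives
$$\int\varphi(x_1)\,e^{2\pi iG_k(x_2)}\,dP_k=\frac\varepsilon2\int\varphi\,e^{i\omega_k}\,dF_k .$$
Subtract the identities for $k$ and $k+1$, use (10), and optimize over $\varphi$. This gives
$$\varepsilon\int|e^{i\omega_{k+1}}-e^{i\omega_k}|\,dF_k\le K/\sqrt n.$$
Moreover $\|\omega_{k+1}-\omega_k\|_\infty\le KN/\sqrt n+2\pi/M\le1$. Hence $\int|\omega_{k+1}-\omega_k|\,dF_k\le K/(\varepsilon\sqrt n)$.

Since $\omega_M-\omega_0=2\pi$, replacing $dF_k$ by $dF_0$ through (10) yields
$$2\pi\le\sum_{k<M}\int|\omega_{k+1}-\omega_k|\,dF_0\le KM\Big[\frac1{\varepsilon\sqrt n}+\eta\Big(\frac N{\sqrt n}+\frac1M\Big)\Big]\le K\big[(N\varepsilon)^{-1/2}+\varepsilon+\eta\big].$$
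This is false for large $N$. □

We leave the case $s=1$ open.

## 6 Appendix

### 6.1 Classical results

Besides the inequalities of Hoeffding, Bernstein, McDiarmid and Dvoretzky-Kiefer-Wolfowitz, we use the following facts.

**Interpolation.** On the cube, for $0<r<s$,
$$|g|_r\le K\|g\|_\infty^{1-r/s}\,|g|_s^{r/s}.\tag{11}$$

**Chaining** (see [19]). If a class of functions bounded by one has sup-norm covering numbers $N(t)$, then for $t_0\in(0,1)$,
$$E\sup_g\Big|\sum_i\{g(U_i)-Eg(U_i)\}\Big|\le K\Big(nt_0+\sqrt n+\sqrt n\int_{t_0}^1\sqrt{\ln N(t)}\,dt\Big).\tag{12}$$
The unit $\alpha$-Hölder ball on $[0,1]$ satisfies $\ln N(t)\le Kt^{-1/\alpha}$.

**Empirical copula** (Segers [15, proposition 3.1]). Suppose each $\partial_jC_0$ exists and is continuous on $\{0<u_j<1\}$. Then the empirical copula $C_n$ satisfies, under $C_0$,
$$\sup_u\big|\sqrt n(C_n-C_0)(u)-\nu_n(e_u)\big|=o_P(1).\tag{13}$$

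**Quadratic mean differentiability** (see [19, section 3.10]). If $\sqrt n(\sqrt{f_n}-\sqrt{c_0})\to\frac12g\sqrt{c_0}$ in $\mathbb L_2$, then $g$ is centered and, under $c_0$,
$$\sum_i\ln(f_n/c_0)(U_i)=\nu_n(g)-\tfrac12\|g\|^2+o_P(1).\tag{14}$$

**Binomial coupling** (Brown, Carter, Low and Zhang [4, theorem 5]). Add an independent uniform variable on $[-1/2,1/2)$ to a binomial $(N,p)$ variable, $N\ge0$. Apply the increasing map which makes the result standard normal when $p=1/2$. The squared Hellinger distance between the law obtained and $\mathcal N(\mu,1)$ is at most
$$K\big\{(2p-1)^2+N(2p-1)^4+(\sqrt N(2p-1)-\mu)^2\big\}.\tag{15}$$

### 6.2 Two approximation propositions for rank statistics

The classical linearization of a rank statistic [14] has a correction of order $\sqrt n$ for each margin. Condition (2) cancels these corrections. We need to show that what remains is of order one, with exponential tails, although $\xi$ has barely more than one derivative.

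Throughout this subsection, $c\in\Sigma$, $\beta\in(0,1)$, and $\xi$ satisfies (2) and $|\xi|_{1+\beta}\le1$. Set
$$\alpha=\frac{1-\beta}{2-\beta},\qquad\text{so that}\quad\frac{1-\beta}2<\alpha<\frac12\quad\text{and}\quad\frac1{1-\alpha}=2-\beta.$$
Let $\mathcal F(\delta)$ be the class of maps $\Phi$, as in section 2.1, with $1/2\le\Phi_j'\le3/2$ and $|\Phi_j-\mathrm{id}|_\alpha\le\delta$ for all $j$.

**Proposition 6.1.** *For $\Phi\in\mathcal F(\delta)$, one has $\big|\int(\xi\circ\Phi-\xi)\,c\,\big|\le K\delta^2$.*

*Proof.* Let $\tau_j$ be the operator which substitutes $\Phi_j(u_j)$ for $u_j$. Telescoping twice,
$$\tau_1\cdots\tau_d-1=\sum_j(\tau_j-1)+\sum_{i<j}(\tau_i-1)(\tau_j-1)\tau_1\cdots\tau_{i-1}.$$

**The single differences.** By (2),
$$\int c\,(\tau_j-1)\xi=\int_0^1du_j\int_{u_j}^{\Phi_j(u_j)}dt\int\partial_j\xi(t,u_{-j})\{c(u_j,u_{-j})-c(t,u_{-j})\}\,du_{-j}.$$
This is $O(\delta^2)$ because $c$ is Lipschitz.

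**The mixed differences.** Freeze the other coordinates. It is enough to bound
$$\iint c\,(\tau_1-1)(\tau_2-1)\xi$$
on the square, for $c$ bounded and Lipschitz and $|\xi|_{1+\beta}\le K$. Condition (2) is no longer needed, so by approximation we may take $\xi$ smooth. By Fubini's theorem, with oriented integrals, the quantity equals $\iint\Gamma\,\partial_1\partial_2\xi$, where
$$\Gamma(x,y)=\int_{\Phi_1^{-1}(x)}^x\int_{\Phi_2^{-1}(y)}^yc=v_1(x)\,v_2(y)\,\bar c(x,y).$$
Here $v_j=\mathrm{id}-\Phi_j^{-1}$ and
$$\bar c(x,y)=\int_0^1\!\!\int_0^1c\big(x-tv_1(x),\,y-t'v_2(y)\big)\,dt\,dt'.$$
The maps $\Phi_j^{-1}$ are $2$-Lipschitz. So $v_j=(\Phi_j-\mathrm{id})\circ\Phi_j^{-1}$ satisfies $|v_j|_\alpha\le2\delta$, and $|\bar c|_1\le K$.

Write $\Box$ for the double increment over a rectangle with sides $h$ and $k$. We have $|\Box\bar c|\le K\min(h,k)\le K(hk)^\alpha$. The product rule for increments, and the Hölder continuity of $\nabla\xi$, give
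$$|\Box\Gamma|\le K\delta^2(hk)^\alpha,\qquad|\Box\xi|\le K\min(hk^\beta,kh^\beta)\le K(hk)^{(1+\beta)/2}.\tag{16}$$

What remains is a two-parameter Young inequality (compare [18]), which we prove directly. For a dyadic interval $I$, let $\chi_I$ be the tent function of height one on $I$. The function $\Gamma$ is continuous and vanishes on the boundary of the square. Its piecewise bilinear interpolants therefore give a uniformly convergent expansion
$$\Gamma(x,y)=\sum_{I,J}\Gamma_{IJ}\,\chi_I(x)\chi_J(y),$$
where $4\Gamma_{IJ}$ is a signed sum of the double increments of $\Gamma$ over the four quarters of $I\times J$. Moreover,
$$\iint\chi_I\chi_J\,\partial_1\partial_2\xi=\iint\chi_I'\chi_J'\,\xi$$
is an average of double increments of $\xi$ over rectangles with sides $|I|/2$ and $|J|/2$. By (16),
$$\Big|\iint\Gamma\,\partial_1\partial_2\xi\Big|\le K\delta^2\Big(\sum_I|I|^{\alpha+(1+\beta)/2}\Big)^2 .$$
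The series converges since $\alpha+(1+\beta)/2>1$. □

**Proposition 6.2.** *Let $U_1,\dots,U_n$ be i.i.d. from $c$, and $D=\sum_i\{\xi(R_i/n)-\xi(U_i)\}$. For all $n\ge1$ and $x\ge1$,*
$$P(|D|>Kx)\le Ke^{-x}.$$

*Proof.* Put $\delta=\sqrt{x/n}$. Since $|D|\le2n=2x/\delta^2$, we may assume that $\delta$ is below a small constant.

Let $\mathbb F=(\mathbb F_1,\dots,\mathbb F_d)$ be the marginal empirical c.d.f.s, so that $R_i/n=\mathbb F(U_i)$. For a map $\Phi$ of the cube into itself, set
$$r_\Phi(u)=\xi(\Phi(u))-\xi(u)-\nabla\xi(u)\cdot(\Phi(u)-u).$$
If $\Phi$ and $\tilde\Phi$ are uniformly within $K\delta$ of the identity, the mean value theorem gives
$$\|r_\Phi-r_{\tilde\Phi}\|_\infty\le K\delta^\beta\|\Phi-\tilde\Phi\|_\infty.\tag{17}$$
Decompose
$$D=\sum_jD_j+\sum_ir_{\mathbb F}(U_i),\qquad D_j=\sum_i\partial_j\xi(U_i)\{\mathbb F_j(U_{ij})-U_{ij}\}.$$
Each bound below holds outside an event of probability at most $Ke^{-x}$.

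**The linear terms.** Given the $j$th coordinates, the variables $\partial_j\xi(U_i)$ are independent and bounded by one, and they are centered by (2). Hoeffding's inequality gives $|D_j|\le\sqrt{2nx}\,\|\mathbb F_j-\mathrm{id}\|_\infty$. The Dvoretzky-Kiefer-Wolfowitz inequality gives $\|\mathbb F_j-\mathrm{id}\|_\infty\le\delta$. Hence $|D_j|\le\sqrt2\,x$.

**Regularization of $\mathbb F$.** Apply Bernstein's inequality, at level $x+2k$, to each dyadic interval $I$ of length $2^{-k}\ge\delta^2$. By a union bound, simultaneously for all these intervals,
$$\big|\mathbb F_j(I)-|I|\big|\le K(1+k)\,\delta\,|I|^{1/2}\le K_1\delta|I|^\alpha,\tag{18}$$
with $K_1\ge1$.

Let $h$ be the smallest dyadic length with $h^{1-\alpha}\ge2K_1\delta$. Then $\delta^2\le h\le K\delta^{2-\beta}$. Let $\hat\Phi_j$ interpolate $\mathbb F_j$ linearly on the grid of mesh $h$. By (18), its slopes lie in $[1/2,3/2]$. By monotonicity, $\|\hat\Phi_j-\mathbb F_j\|_\infty\le2h$.

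By linearity, the increments of $\hat\Phi_j-\mathrm{id}$ are bounded by $K_1\delta|I|^\alpha$ on dyadic intervals of every length. Any interval is, up to endpoints, a union of dyadic intervals with at most two of each length. Hence $\hat\Phi\in\mathcal F:=\mathcal F(K_2\delta)$ for a constant $K_2$. By (17),
$$\sum_i|r_{\mathbb F}(U_i)-r_{\hat\Phi}(U_i)|\le Kn\delta^\beta h\le Kx.$$

**The mean of the remainder.** For a fixed $\Phi\in\mathcal F$, the linear part of $r_\Phi$ has mean zero by (2). Proposition 6.1 gives $n|Er_\Phi(U_1)|\le Kn\delta^2=Kx$.

**The fluctuation of the remainder.** Let
$$Z=\sup_{\Phi\in\mathcal F}\Big|\sum_i\{r_\Phi(U_i)-Er_\Phi(U_i)\}\Big|.$$
By (17), the functions $r_\Phi/(K\delta^{1+\beta})$ are bounded by one and have entropy at most $Kt^{-1/\alpha}$. Apply (12) with $t_0=\delta^{1-\beta}$, for which $t_0^{1-1/(2\alpha)}=\delta^{-\beta/2}$. This gives
$$EZ\le K\delta^{1+\beta}\big(n\delta^{1-\beta}+\sqrt n\,\delta^{-\beta/2}\big)\le K(x+\sqrt x).$$
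By McDiarmid's inequality, $Z\le EZ+K\sqrt{nx}\,\delta^{1+\beta}\le Kx$.

The last two bounds are uniform over $\mathcal F$, so they apply to $\hat\Phi$. Adding the four bounds proves the claim. □

### 6.3 White noise approximation of an i.i.d. sample

The last proposition adapts to the cube the dyadic scheme of [4] and the sample splitting of [12].

**Proposition 6.3.** *Let $d\ge2$ and $s>d^2/4$. Let $\mathcal D$ be the set of densities on $[0,1]^d$ with $|f|_s\le L$ and $f\ge1/L$. Over $\mathcal D$, an $n$-sample from $f$ is asymptotically equivalent to the observation of $dY=2\sqrt{nf}\,dx+dW$.*

*Proof.* Set $\rho=n^{-s/(2s+d)}\ln n$ and $\rho_1=\rho^{1-1/s}$. Because $s>d^2/4\ge d/2$, the quantity
$$\zeta=n\rho^4+n^{1-2/d}\rho_1^2$$
tends to zero at a polynomial rate.

**Localization.** Fix $f_0\in\mathcal D$ and suppose $\|f-f_0\|_\infty\le\rho$. The Rosenblatt transform of $f_0$, formed by its successive conditional c.d.f.s, is bi-Lipschitz with uniform constants. It turns $f$ into a density $1+g$, with $\|g\|_\infty\le K\rho$ and, by (11), $|g|_1\le K\rho_1$.

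Under the corresponding isometry, the white noise with drift $\sqrt n\,g$ becomes the one with drift $\sqrt n(f-f_0)/\sqrt{f_0}$. This drift is within $K\sqrt n\rho^2$ of $2\sqrt n(\sqrt f-\sqrt{f_0})$. It thus suffices to compare a sample from $1+g$ with the white noise of drift $\sqrt n\,g$.

**Discretization.** Bisect the cube along each axis in turn, down to depth $\lceil\log_2n\rceil$. A cell $Q$ of depth $k$ has volume $2^{-k}$ and diameter at most $K2^{-k/d}$. Replacing $g$ by its averages on the final cells costs at most $K\zeta$ in squared Hellinger distance, in both experiments. The cell counts $N_Q$ are then sufficient in the first, and the Haar coefficients in the second.

Let $\pi_Q$ be the probability of $Q$, and $p_Q$ the conditional probability of its first half. The Haar coefficients are independent $\mathcal N(\mu_Q,1)$ variables, where
$$\mu_Q=\sqrt{n2^k}\,\pi_Q(2p_Q-1),\qquad|2p_Q-1|\le K\min(\rho,2^{-k/d}\rho_1).$$

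**Coupling.** Given the counts down to depth $k$, the counts of the first halves are independent binomial $(N_Q,p_Q)$ variables. Transform them as in (15). The counts can be recovered recursively from the transformed variables, so nothing is lost. Since $|2^k\pi_Q-1|\le K\rho$,
$$E\big(\sqrt{N_Q}-\sqrt{n2^k}\,\pi_Q\big)^2\le K(1+n\pi_Q\rho^2).$$
The expected sum of the bounds (15) over the cells of depth $k$ is therefore at most
$$K\big(2^{k(1-2/d)}\rho_1^2+n\rho^4\big)\le K\zeta.$$
Adding the expected conditional total variation distances over the depths gives $K\sqrt\zeta\,\ln n\to0$. This proves local equivalence, uniformly in $f_0$. The same holds with $\lfloor n/2\rfloor$ or $\lceil n/2\rceil$ observations.

**Globalization.** In either experiment of half size, $f$ can be estimated in sup norm at the usual rate $(\ln n/n)^{s/(2s+d)}=o(\rho)$. Projecting on a finite net gives an estimator with values in $\mathcal D$, which is within $\rho$ of $f$ with probability tending to one uniformly.

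Use the first half of the sample to choose $f_0$, and exchange the second half for a white noise. Then use this white noise to choose $f_0$, and exchange the first half. Both exchanges work in either direction. Finally, the two independent white noises are together equivalent, by sufficiency, to a single one of size $n$. □
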